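# On the typical scope of Jaffray's maximum-entropy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaffray's algorithm finds the maximum-entropy probability consistent with any 2-monotone capacity, and in experiments it succeeds on many other coherent upper probabilities. We study how often it succeeds on the upper envelope of $m$ independent random probabilities on $N$ atoms, each obtained by normalizing i.i.d. log-concave weights. This includes uniform sampling from the simplex. For $m$ proportional to $N$ there is a sharp threshold $\alpha_N$, the same for all such weights: the success probability tends to 0 when $m/N$ stays bounded below it, and to 1 when $m/N$ stays bounded above it. The threshold is the storage capacity of a binary perceptron. Known perceptron theorems, one of them computer-assisted, then place it between 0.833 and 0.847 for large $N$. For $2\le m\le N^{1/12}$ we prove that, with high probability, every consistent probability is extremely close to a mixture of the $m$ generators, and that both Jaffray's algorithm and its generalization by Baroni and Vicig go wrong in their first iteration.

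**Keywords:** Capacities, Imprecise probabilities, Maximum entropy, Sharp thresholds, Binary perceptron.

## 1 Introduction

The maximum-entropy probability consistent with a capacity serves both as a precise summary of the capacity and as a means of measuring its uncertainty. For 2-monotone capacities it is computed by a greedy procedure of Jaffray [12], here called *algorithm J*. Vu, Destercke and Pichon [22] recently showed that this case is solvable in strongly polynomial time. The greedy solution is also known in submodular optimization [10] and game theory [9], and it maximizes all symmetric concave entropies at once.

The scope of the greedy approach beyond 2-monotonicity is much less clear. Klir [14] stated that it applies to arbitrary lower probabilities. Baroni and Vicig [3] showed that it does not, but that the output of algorithm J is optimal whenever it is consistent. They also introduced an *algorithm G* with a larger scope, and tested both on random coherent upper probabilities. As the number of atoms grew from 4 to 10, the success rate of J fell from 96.7% to 10.7%, and that of G from 97.7% to 15.4%. Both stayed far above the frequency of 2-monotonicity. This leaves open what governs success on a typical large instance, and we know of no asymptotic result on the question.

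The random generator is not specified in [3]. We use upper envelopes of $m$ independent probabilities on $N$ atoms, obtained by normalizing i.i.d. log-concave weights, and we make two contributions.

First, for $m$ proportional to $N$, algorithm J has a sharp threshold. Above it the uniform probability is consistent and both algorithms succeed. Below it J fails, and no consistent probability maximizes all symmetric concave entropies. The threshold is the capacity of a zero-sum version of the binary perceptron. For the ordinary binary perceptron, Krauth and Mézard [15] predicted the capacity $\alpha_\star=0.8330\ldots$. Ding and Sun [8] and Huang [11] proved the matching bounds under numerical conditions, whose computer-assisted verification is given by Shmalo [19]. Only our numerical lower bound on the threshold depends on that verification.

Second, for $2\le m\le N^{1/12}$, the set of consistent probabilities almost coincides with the convex hull of the generators, and both algorithms fail at once.

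Section 2 presents the model and states the results. Section 3 finds the threshold for consistency of the uniform probability. Section 4 contains the main argument, which shows that J fails below this threshold. Section 5 treats envelopes of few probabilities, and section 6 lists what remains open.

## 2 Jaffray's algorithm and random upper probabilities

Let $\Omega=\{1,\dots,N\}$ and $\overline P(S)=\max_{j\le m}P_j(S)$, where the $P_j$ are strictly positive precise probabilities. A probability $P$, with atoms $p_i$, is *consistent* if $P(S)\le\overline P(S)$ for all $S\subseteq\Omega$. We write $P^*$ for the consistent probability of maximum entropy $H$, and $U$ for the uniform probability.

**Definition of algorithm J.** Put $B_0=\emptyset$. While $B_{k-1}\ne\Omega$, choose a nonempty $A_k\subseteq\Omega\setminus B_{k-1}$ minimizing
$$\frac{\overline P(B_{k-1}\cup A_k)-\overline P(B_{k-1})}{|A_k|},$$
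assign the minimum value $a_k$ to every atom of $A_k$, and put $B_k=B_{k-1}\cup A_k$. The result is a probability $P_J$.

Of algorithm G we need only two features: its first iteration is that of J, and it never revises an assigned value.

Call $P$ *levelled* if it is consistent and $P(B)=\overline P(B)$ for every set of the form $B=\{i:p_i<t\}$. The following observation is standard in substance (cf. [9, 10, 12]).

**Proposition 1** *If $P_J$ is consistent, it is levelled. If one consistent probability maximizes $\sum_i\varphi(p_i)$ for every concave $\varphi$, it is levelled.*

*Proof.* By telescoping, $P_J(B_k)=\overline P(B_k)$. The set $A_k\cup A_{k+1}$ was a candidate at iteration $k$, so $a_k\le a_{k+1}$. Hence each lower level set of $P_J$ is some $B_k$.

For the second claim, write $B=\{i:p_i<t\}$ with $t$ different from all $p_i$, and take $\varphi(x)=\min(x,t)$. For $Q$ near $P$ the objective equals $Q(B)$ plus a constant. So $P$ maximizes $Q(B)$ over consistent $Q$ locally, and therefore globally. This maximum is $\overline P(B)$. □

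**The random model.** Fix a positive random variable $X$ with a log-concave density, mean 1 and variance $\sigma^2$. Take independent copies $X_{ji}$ and put
$$T_j=\sum_{i=1}^N X_{ji},\qquad P_j(\{i\})=X_{ji}/T_j .$$
If $X$ is exponential, each $P_j$ is uniformly distributed on the simplex.

*With high probability* (w.h.p.) means with probability tending to 1 as $N\to\infty$, along any sequence $m=m(N)$ in the stated range. We always take $N$ large. Positive constants $c,C$ do not depend on $N$ or $m$.

A *standard law* is a log-concave law on $\mathbb R$ with mean 0 and variance 1. A *row* is a vector of independent variables with a common standard law. Standard Gaussian vectors are rows, and so are the vectors $\xi_j=((X_{ji}-1)/\sigma)_i$. We use two known facts about a row $\xi$.

- **(L1)** For a unit vector $v$, the variable $\langle\xi,v\rangle$ has density at most 1 and is nonnegative with probability at least $1/e$ [16].
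- **(L2)** If $F$ is $L$-Lipschitz for the Euclidean norm, then $\Pr(|F(\xi)-\mathbb EF(\xi)|\ge r)\le Ce^{-cr/L}$ and $\operatorname{Var}F(\xi)\le CL^2$. This follows from the Poincaré inequality [5, 6].

By (L2), for $m\le3N$, w.h.p.
$$|T_j/N-1|\le N^{-1/3}\quad\text{and}\quad X_{ji}\le C\ln N\qquad\text{for all } i,j. \tag{1}$$

For an event $S$ put $s=|S|/N$ and $u_S=(1_S-s\mathbf 1)/\sqrt N$. If $S$ is *nontrivial*, that is $0<s<1$, then $v_S=u_S/\sqrt{s(1-s)}$ is a unit vector. Define
$$y_j(S)=\frac{\sqrt N}{\sigma}\bigl(P_j(S)-s\bigr)=\frac N{T_j}\langle\xi_j,u_S\rangle,\qquad \bar y_m(S)=\max_{j\le m}y_j(S). \tag{2}$$
Thus $U$ is inconsistent exactly when some nontrivial $S$ satisfies $\langle\xi_j,v_S\rangle<0$ for all $j\le m$. This is a perceptron problem whose weight vectors $v_S$ take two values and sum to zero.

Let $m_N$ be the least $m$ for which, with independent *Gaussian* rows, such an $S$ exists with probability less than $1/2$. Put $\alpha_N=m_N/N$. This number does not depend on $X$, and a union bound gives $m_N\le N+2$.

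**Theorem 1** *Fix $\varepsilon>0$.*

*(a) If $m\ge(\alpha_N+\varepsilon)N$, then w.h.p. algorithms J and G both return $P^*$, which equals $U$.*

*(b) If $\varepsilon N\le m\le(\alpha_N-\varepsilon)N$, then w.h.p. no levelled probability exists. In particular $P_J$ is inconsistent, and no consistent probability maximizes all symmetric concave entropies.*

*(c) $\limsup\alpha_N\le(1+\ln2)/2<0.847$. By the theorem of [8], with its numerical condition verified in [19], also $\liminf\alpha_N\ge\alpha_\star>0.833$.*

**Theorem 2** *If $2\le m\le N^{1/12}$, then w.h.p.:*

*(a) every consistent probability is within $\ell_1$-distance $\exp(-N^{1/10})$ of a mixture of $P_1,\dots,P_m$;*

*(b) $p^*_i\neq a_1$ for some $i\in A_1$, so that neither J nor G returns $P^*$.*

## 3 Consistency of the uniform probability

The method of this section, which adds one constraint at a time, is due to Talagrand [21]. It was developed for non-Gaussian perceptrons by Xu [23] and by Nakajima and Sun [17]. We give a full proof because our weight vectors are different and our rows need not be subgaussian.

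Fix $\varepsilon\in(0,1/2)$, and let $h$ be the binary entropy function in nats. Choose $s_0\in(0,1/2)$ with $h(s_0)<\varepsilon\ln(3/2)$, and call $S$ *central* if $s_0\le s\le1-s_0$. By (L1), for every unit vector $v$,
$$\Pr\bigl(\langle\xi,v\rangle\le N^{-1/4}\bigr)\le 2/3. \tag{3}$$
There are at most $2e^{h(s_0)N}$ non-central events. So, for $n\ge\varepsilon N$ independent rows, w.h.p.
$$\text{every nontrivial } S \text{ with } \max_{j\le n}\langle\xi_j,v_S\rangle\le N^{-1/4}\text{ is central.} \tag{4}$$
Central events satisfy $\|v_S\|_\infty\le C/\sqrt N$.

We first show that one constraint rarely destroys a large family of events.

**Proposition 2** *Fix $\delta>0$. Let $W$ be a family of at least $e^{\delta N}$ central events and let $|b|\le1$. Let $Y$ be the fraction of $S\in W$ with $\langle\xi,v_S\rangle\le b$. Then $\mathbb E[\min(\ln(1/Y),N)^2]\le C$, uniformly in $W$ and $b$.*

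*Proof.* If $|S|=|S'|$, then $\|v_S-v_{S'}\|^2\ge4|S\triangle S'|/N$. So a ball of small radius $\rho$ contains at most $Ne^{h(\rho^2)N}$ of the vectors $v_S$. Fix $\rho>0$ such that this is at most $e^{\delta N/2}$.

Let $2\le w\le\sqrt N$, and draw $k=\lfloor e^w/2\rfloor$ events independently and uniformly from $W$. The probability that two of their vectors are within distance $\rho$ is at most $k^2e^{-\delta N/2}\le1/4$. If $Y<e^{-w}$, then with probability at least $1/2$ none of the events satisfies the constraint. Hence
$$\Pr(Y<e^{-w})\le4\sup\Pr(M<1),\qquad M=\max_{l\le k}\langle\xi,-v_l\rangle,$$
where the supremum is over $\rho$-separated vectors $v_1,\dots,v_k$ of central events.

For a Gaussian row, Sudakov's inequality [6] gives $\mathbb EM\ge c\sqrt{\ln k}$. For a general row we use Lindeberg's replacement as in [7]. The function $\lambda^{-1}\ln\sum_l e^{-\lambda\langle\xi,v_l\rangle}$ is within $(\ln k)/\lambda$ of $M$, and its third derivative in each coordinate is $O(\lambda^2N^{-3/2})$. Replacing the coordinates by Gaussians one at a time therefore changes $\mathbb EM$ by at most $2(\ln k)/\lambda+C\lambda^2/\sqrt N$. For $\lambda=(\sqrt N\ln k)^{1/3}$ this is at most $CN^{-1/12}\sqrt{\ln k}$.

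Thus $\mathbb EM\ge c\sqrt w$, and (L2) gives $\Pr(Y<e^{-w})\le Ce^{-c\sqrt w}$. Integrating, the expectation in the statement is at most $C+CN^2e^{-cN^{1/4}}$. □

At the price of $\varepsilon N$ constraints, we can now change the law of the rows and gain a positive margin.

**Proposition 3** *Fix two standard laws, with independent rows $\xi_j$ and $\xi'_j$ respectively. There is $\kappa>0$ with the following property, also along subsequences of $N$. Let $m\le2N$ and $n\ge m+\varepsilon N$. Suppose that, with probability bounded away from 0, some nontrivial $S$ satisfies $\langle\xi_j,v_S\rangle\le N^{-1/4}$ for all $j\le n$. Then w.h.p. some central $S$ satisfies $\langle\xi'_j,v_S\rangle\le-\kappa$ for all $j\le m$.*

*Proof.* Put $\delta=\varepsilon/20$ and let $\kappa\le 1$. Consider any system of $m$ independent constraints, each of one of the two kinds in the statement. Let $Z$ be the number of its central solutions, and put $F=\max(\ln Z,\delta N)$.

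Delete one constraint, and let $W$ be the family of central solutions of the others. If $|W|\le e^{\delta N}$, then $F=\delta N$ with or without that constraint. Otherwise, with $Y$ as in Proposition 2,
$$F=\ln|W|+\max(\ln Y,-a),\qquad a=\ln|W|-\delta N\in(0,N]. \tag{5}$$
So Proposition 2 and the Efron–Stein inequality [6] give $\operatorname{Var}F\le CN$.

Start with $m$ constraints of the first kind. By (3), the probability that $Z\le e^{4\delta N}$ and that one of these solutions survives $n-m$ further constraints is at most $e^{4\delta N}(2/3)^{\varepsilon N}=o(1)$. By the hypothesis and (4), $F\ge4\delta N$ with probability bounded away from 0. The variance bound then forces $\mathbb EF\ge3\delta N$.

We claim that, for small enough $\kappa$, changing the kind of one constraint changes $\mathbb EF$ by at most $\delta/2$. Condition on $W$. By Proposition 2, replacing $a$ in (5) by $\min(a,a_0)$ changes the expectation by at most $C/a_0$; fix $a_0$ large. The functions $x\mapsto\max(\ln x,-a)$ with $0<a\le a_0$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. They can thus be approximated to any prescribed accuracy by polynomials of fixed degree with bounded coefficients. It remains to compare finitely many moments of $Y$.

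The moment $\mathbb EY^k$ is an average of probabilities $\Pr(\langle\xi,v_l\rangle\le b\text{ for all }l\le k)$. By (L1), moving $b$ to 0 changes such a probability by at most $k|b|$. For $b=0$ the probabilities under the two laws differ by $o(1)$, uniformly in the $v_l$. Indeed, along any subsequence on which the Gram matrix of the $v_l$ converges, the central limit theorem gives the same Gaussian limit under both laws, because $\|v_l\|_\infty\to0$. This limit has standard normal marginals, so it gives no mass to the boundary of the orthant. The claim follows.

After all $m\le2N$ constraints have been changed, $\mathbb EF\ge2\delta N$. By the variance bound, w.h.p. $F>\delta N$, and so $Z>0$. □

*Proof of Theorem 1(a).* We may assume $\varepsilon<1/2$. Suppose that, along a subsequence, $U$ is inconsistent with probability bounded away from 0. Proposition 3, with Gaussian second law, then gives a solution of $m_N$ Gaussian constraints w.h.p. This contradicts the definition of $m_N$.

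So w.h.p. $U$ is consistent and equals $P^*$. Almost surely no nontrivial $S$ has $\overline P(S)=s$. Both algorithms therefore select $A_1=\Omega$ and return $U$. □

*Proof of Theorem 1(c).* Let $g_j$ be independent Gaussian rows. The theorem of [8, 19] states that, for $\alpha<\alpha_\star$, with probability bounded away from 0 some $\chi\in\{\pm1\}^N$ has $\langle g_j,\chi\rangle\le0$ for all $j\le\alpha N$.

Choose $\chi$ uniformly among the solutions. By invariance under sign changes of the coordinates, it is uniform on $\{\pm1\}^N$, given that it exists. Outside an event of probability $o(1)$, its mean $\bar\chi$ satisfies $|\bar\chi|\le N^{-2/5}$, and $|\langle g_j,\mathbf 1\rangle|\le\sqrt N\ln N$ for all $j\le\alpha N$. For $S=\{i:\chi_i=1\}$ we have
$$v_S=\frac{\chi-\bar\chi\mathbf 1}{\sqrt{N(1-\bar\chi^2)}},$$
so $\langle g_j,v_S\rangle\le N^{-1/4}$. Proposition 3 gives $\liminf\alpha_N\ge\alpha-\varepsilon$ for every small $\varepsilon$.

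The upper bound follows the argument of Altschuler and Tikhomirov [2]. Let $\nu$ be the normalized volume of the set of unit vectors $v$ with $\langle g_j,v\rangle<0$ for all $j\le\alpha N$. For $\alpha<2$, Shcherbina and Tirozzi [18] (see [2, Theorem 3]) proved that $N^{-1}\ln\nu$ converges in probability to
$$\min_{0\le q<1}\Bigl\{\alpha\,\mathbb E\ln\Phi\Bigl(g\sqrt{\tfrac q{1-q}}\Bigr)+\frac q{2(1-q)}+\frac12\ln(1-q)\Bigr\},$$
where $g$ is standard normal with distribution function $\Phi$. At $q=1/2$ the expression equals $-\alpha+(1-\ln2)/2$.

So for $(1+\ln2)/2<\alpha<2$, w.h.p. $\nu\le x:=2^{-N}e^{-cN}$. By rotation invariance, the probability that $\nu\le x$ and that a given $v_S$ is a solution is at most $x$. A union bound over $S$ completes the proof. □

## 4 Failure of algorithm J below the threshold

Inconsistency of $U$ does not by itself prevent J from succeeding. We exclude success as follows. A levelled probability forces all near-minimizers of a certain random set function to lie close together, a property that Aldous [1] calls asymptotic essential uniqueness. In that situation one more random probability tends to nearly attain the envelope at the new minimizer. By symmetry a positive fraction of all the $P_j$ must do the same, and the next proposition rules this out.

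**Proposition 4** *Let $\varepsilon N\le m\le2N$ and $\beta>0$. There is $\theta\in(0,1)$ such that w.h.p., for every central $S$:*

*(i) $\bar y_m(S)\ge-\ln N$;*

*(ii) no interval of length $\theta$ contains more than $\beta m$ of the numbers $y_1(S),\dots,y_{m+1}(S)$.*

*Proof.* By (1), (2) and the Berry–Esseen theorem, the distribution function of $y_j(S)$ is within $o(1)$ of that of a centred normal variable with variance $s(1-s)$, uniformly over central $S$. So (i) fails with probability at most $2^N(o(1))^m=o(1)$.

Likewise, for fixed $\theta$, every interval of length $2\theta$ contains $y_j(S)$ with probability at most $C\theta$, where $C$ does not depend on $\theta$. Choose $S$ and the set of offending indices, and condition on the value at one of these indices. This bounds the probability that (ii) fails by $2^N2^{m+1}(C\theta)^{\beta m-1}$, which tends to 0 for small $\theta$. □

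*Proof of Theorem 1(b).* We may assume $\varepsilon<1/2$, and we use the preceding results with $\varepsilon/2$ in place of $\varepsilon$. Fix $\beta>0$ and take $\theta$ from Proposition 4.

A system of $m_N-1$ Gaussian constraints is solvable with probability at least $1/2$. By Proposition 3, (1) and (2), there is a constant $t_0\in(0,1)$ such that w.h.p.
$$\min_S\bar y_m(S)\le-2t_0. \tag{6}$$
Choose $t$ uniformly in $[0,t_0]$, independently of everything else. Introduce one more independent probability $P_{m+1}$, and put
$$f(S)=\bar y_m(S)-ts,\qquad f'(S)=\bar y_{m+1}(S)-ts .$$
Almost surely each of these functions takes distinct values on distinct events. Let $B$ and $B'$ be their minimizers, and put
$$V=f(B),\qquad b=\bar y_m(B),\qquad\eta=N^{-1/18}.$$
List the events with $f(S)\le V+\eta^3$ in increasing order of $f$, as $S_1=B,S_2,\dots,S_L$.

**Step 1: a levelled probability confines the list.** Suppose that $P$ is levelled, and put $z_i=N^{3/2}(p_i-1/N)/\sigma$. Consistency gives
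$$f(S)\ge\frac1N\sum_{i\in S}(z_i-t),$$
with equality for $S=\{i:z_i<t\}$. This set minimizes the right-hand side, so it equals $B$, and
$$f(S)\ge V+\frac1N\sum_{i\in S\triangle B}|z_i-t|. \tag{7}$$
Averaged over $t$, the number of atoms with $|z_i-t|\le\eta^2$ is at most $2\eta^2N/t_0$. So with probability $1-O(\eta)$ over $t$ there are at most $\eta N$ such atoms. In that case (7) yields
$$|S_l\triangle B|\le2\eta N\qquad(l\le L). \tag{8}$$

By (6), $V\le-2t_0$, so every listed event has $\bar y_m(S_l)\le-t_0+\eta^3<0$. By (4), w.h.p. all listed events are central.

Let $\mathcal E$ be the event that all of the following hold: (1) for $j\le m$; (8); $b\ge-\ln N$; and every $S_l$ is central with $\bar y_m(S_l)<0$. It depends only on $t$ and the first $m$ rows. We have shown that
$$\Pr(\mathcal E)\ge\Pr(\text{a levelled probability exists})-o(1). \tag{9}$$

In steps 2 to 4 we condition on $t$ and the first $m$ rows, and assume $\mathcal E$. All estimates are uniform in this conditioning. Write $\xi=\xi_{m+1}$. W.h.p.
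$$|T_{m+1}/N-1|\le N^{-1/3},\qquad|\langle\xi,u_B\rangle|\le\ln N. \tag{10}$$

**Step 2: w.h.p. $B'$ belongs to the list.** Let $K$ consist of the $k=\lceil N^{3/5}\rceil$ atoms of $B$ with the largest new weights $X_{m+1,i}$. It is a uniformly random $k$-subset of $B$.

For $j\le m$, the additive function $y_j$ has atoms of size $O(N^{-1/2}\ln N)$, and
$$\mathbb E\,y_j(B\setminus K)=(1-k/|B|)\,y_j(B)\le b+O(kN^{-1}\ln N).$$
Apply Hoeffding's inequality for sampling without replacement, and a union bound over $j$. W.h.p. each $y_j(B\setminus K)$ exceeds its mean by at most $\sqrt{k/N}\ln^2N$.

Since $|B|\ge s_0N$, w.h.p. all the new weights in $K$ exceed $1+c$. Then $y_{m+1}(K)\ge cN^{1/10}$, and by (10) we get $y_{m+1}(B\setminus K)<-\ln N\le b$. Therefore
$$f(B')\le f'(B')\le f'(B\setminus K)\le V+O(N^{-1/5}\ln^2N)\le V+\eta^3 .$$

**Step 3: the running minimum along the list has no large jump.** Put
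$$D_l=\min_{r\le l}\langle\xi,u_{S_r}-u_B\rangle,\qquad d_l=\mathbb ED_l .$$
Both sequences start at 0 and are nonincreasing. We claim that w.h.p. there is no $l\ge2$ with
$$D_{l-1}\ge-3\ln N\quad\text{and}\quad D_{l-1}-D_l\ge\theta/2. \tag{11}$$
The list may be very long, so we use monotonicity instead of a union bound over $l$.

By (8), $\|u_{S_r}-u_B\|^2\le2\eta$. So (L2) gives $\operatorname{Var}D_l\le C\eta$. Also, since $D_{l-1}\le0$,
$$d_{l-1}-d_l\le\mathbb E|\langle\xi,u_{S_l}-u_B\rangle|\le\sqrt{2\eta}.$$
Starting from $l_0=1$, choose checkpoints $l_0<l_1<\dots<l_n$. Each is the first index at which $d$ has dropped by at least $\theta/8$ since the previous checkpoint, or $L$ if there is no such index. Stop when $l_n=L$ or $d_{l_n}\le-4\ln N$. Then $n=O(\ln N)$, and $d$ drops by at most $\theta/4$ between consecutive checkpoints.

By Chebyshev's inequality, with probability $1-O(\eta\ln N)$ we have $|D_l-d_l|<\theta/8$ at every checkpoint. Then $D$ drops by less than $\theta/2$ between consecutive checkpoints, which excludes (11) for $l\le l_n$. For $l>l_n$ we have $D_{l-1}\le D_{l_n}<-3\ln N$. This proves the claim.

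**Step 4: the new probability nearly attains the envelope at $B'$.** By (L1), $y_{m+1}(B)\ge0$ with probability at least $1/e$. Assume this, together with (10) and the conclusions of steps 2 and 3. We show that
$$y_{m+1}(B')\ge\bar y_{m+1}(B')-\theta. \tag{12}$$

Suppose not, and write $B'=S_l$. Then $f'(B')=f(B')$. Moreover $y_{m+1}(B')<\bar y_m(B')<0$, so $l\ge2$.

For $r<l$ we have
$$f(S_r)<f(B')=f'(B')\le f'(S_r).$$
So the maximum in $f'(S_r)$ is attained by the new probability, and $y_{m+1}(S_r)-t|S_r|/N\ge V$. Using (8), we obtain
$$y_{m+1}(S_r)\ge b-2\eta\quad(r<l),\qquad y_{m+1}(S_l)\le b+2\eta+\eta^3-\theta .$$
By (2), (10) and $|b|\le\ln N$, it follows that
$$\langle\xi,u_{S_r}\rangle\ge b-\theta/4\quad(r<l),\qquad\langle\xi,u_{S_l}\rangle\le b-3\theta/4 .$$
Subtracting $\langle\xi,u_B\rangle$ gives (11), a contradiction. So (12) holds with conditional probability at least $1/e-o(1)$, and $B'$ is then central.

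**Step 5: symmetry.** Remove the conditioning. For $j\le m+1$, let $\mathcal F_j$ be the event that $B'$ is central and $y_j(B')\ge\bar y_{m+1}(B')-\theta$. Step 4 gives
$$\Pr(\mathcal F_{m+1})\ge\Pr(\mathcal E)/e-o(1).$$
The event $B'$ is a symmetric function of the $m+1$ rows, so all the $\mathcal F_j$ have the same probability. By Proposition 4(ii), w.h.p. at most $\beta m$ of them occur. Hence $\Pr(\mathcal F_{m+1})\le\beta+o(1)$.

By (9), a levelled probability exists with probability at most $e\beta+o(1)$. Since $\beta$ is arbitrary, this probability tends to 0. The remaining assertions follow from Proposition 1. □

## 5 Envelopes of few probabilities

We now assume $2\le m\le N^{1/12}$. Theorem 2(a) is a quantitative analogue, on a finite space, of a result of Billera and Raanan [4] on cores generated by finitely many nonatomic measures.

Let $\Gamma$ be the $m\times N$ matrix with entries $NP_j(\{i\})-1$, and put
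$$\Lambda=\max_{i,j}|\Gamma_{ji}|,\qquad\zeta=\tfrac13\exp(-N^{1/10}).$$
Call $R\subseteq\Omega$ an *absorber* if, for every $w\in\mathbb R^m$ with $\|w\|_\infty\le2m\Lambda$, some $\tau\in\{\pm1\}^R$ satisfies $\|\Gamma\tau-w\|_\infty\le\zeta$. Vectors on a subset of $\Omega$ are extended by zero.

**Proposition 5** *If there are $m+3$ disjoint absorbers, then for every consistent $P$ there is a mixture $Q=\sum_j\lambda_jP_j$ with $|p_i-q_i|\le3\zeta/N$ for all $i$.*

*Proof.* Put $z_i=Np_i-1$. Since $z$ and the rows of $\Gamma$ sum to zero, consistency means that $\langle z,\chi\rangle\le\max_j(\Gamma\chi)_j$ for all $\chi\in\{\pm1\}^N$.

Every $E\subseteq\Omega$ carries a sign vector $\tau$ with $\|\Gamma\tau\|_\infty\le m\Lambda$. To see this, round a vertex of $\{x\in[-1,1]^E:\Gamma x=0\}$, which has at most $m$ coordinates different from $\pm1$.

Let $u\in\{0,\pm1\}^N$ vanish on an absorber $R$. Sign the other zero coordinates of $u$ as just described, and cancel the error on $R$. This gives a sign vector $\tau$ on the whole zero set of $u$, with $\|\Gamma\tau\|_\infty\le\zeta$. Averaging the consistency inequalities for $u+\tau$ and $u-\tau$ gives
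$$\langle z,u\rangle\le\max_j(\Gamma u)_j+\zeta. \tag{13}$$

Now let $x$ be a real vector with $\|x\|_1=1$, supported on a set $I$ of $m$ atoms. Three absorbers $R_0,R_1,R_2$ miss $I$. At step $n=1,2,\dots$, pick an atom $i$ that has so far been picked fewer than $n|x_i|$ times, and put $u_n=\operatorname{sign}(x_i)e_i$. After step $n$ each count exceeds $n|x_i|$ by less than 1, and these differences sum to zero. Hence $\|u_1+\dots+u_n-nx\|_1\le2m$.

For each $n\ge0$ we can therefore choose a sign vector $\tau_n$ on $R_{n\bmod2}$ with
$$\|\Gamma\tau_n-\Gamma(u_1+\dots+u_n-nx)\|_\infty\le\zeta .$$
The vector $\tau_{n-1}+u_n-\tau_n$ lies in $\{0,\pm1\}^N$ and vanishes on $R_2$. Its image under $\Gamma$ is within $2\zeta$ of $\Gamma x$. Apply (13) to it, average over $n\le n_0$, and let $n_0\to\infty$. The terms $\tau_n$ telescope, leaving
$$\langle z,x\rangle\le\max_j(\Gamma x)_j+3\zeta .$$

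By the minimax theorem, some probability vector $\lambda$ satisfies $|z_i-(\Gamma^{\mathsf T}\lambda)_i|\le3\zeta$ for all $i\in I$. The vectors $\lambda$ range over a simplex of dimension $m-1$, so by Helly's theorem one $\lambda$ works for all atoms. □

Absorbers are supplied by a second moment computation of the kind used for random number partitioning [13].

**Proposition 6** *W.h.p. there are $m+3$ disjoint absorbers.*

*Proof.* Put $k=\lceil N^{0.19}\rceil$ and $n=\lfloor N/(8k(m+3))\rfloor$. Form $2(m+3)$ disjoint blocks, each consisting of $2k$ groups of $2n$ atoms. In every group fix a sign pattern with $n$ plus and $n$ minus signs.

The $j$-th coordinate of the image of such a pattern under $\Gamma$ is $(N/T_j)\sigma\sqrt{2n}$ times a standardized sum of $n$ i.i.d. variables. These $O(km^2)$ sums are independent. A standardized sum of $n$ i.i.d. variables with a density and a finite third moment is within $C/\sqrt n$ of the standard normal law in total variation [20]. As $km^2/\sqrt n\to0$, we may treat all the sums as independent standard normal variables.

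Let $Y$ be the resulting $m\times k$ Gaussian matrix for one half of a block. Put $\zeta_0=\zeta/N$ and $\mathcal Q=[-m^{-1/2},m^{-1/2}]^m$. For a fixed $w\in\mathcal Q$, let $Z$ count the $\tau\in\{\pm1\}^k$ with $\|Y\tau-w\|_\infty\le\zeta_0$. With $\pi_0=(2\zeta_0)^m(2\pi k)^{-m/2}$, the Gaussian density gives
$$\mathbb EZ\ge2^k\pi_0e^{-2/k}.$$
This tends to infinity, because $mN^{1/10}=o(k)$.

Two sign vectors with $r=\langle\tau,\tau'\rangle/k\in(-1,1)$ are both counted with probability at most $\pi_0^2(1-r^2)^{-m/2}$. So, for independent uniform $\tau,\tau'$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac2{\mathbb EZ}+e^{4/k}\,\mathbb E\bigl[(1-r^2)^{-m/2};\,|r|<1\bigr].$$
In the last expectation, the range $|r|\le1/2$ contributes at most $\mathbb Ee^{mr^2}\le(1-2m/k)^{-1/2}=1+o(1)$. The rest contributes at most $2k^{m/2}e^{-k/8}=o(1)$. Hence $\Pr(Z=0)\to0$, uniformly in $w$.

By Markov's inequality, w.h.p. the sets $\mathcal Q_1,\mathcal Q_2\subseteq\mathcal Q$ of targets reached by the two halves of a given block each fill at least $3/4$ of $\mathcal Q$. If $\|w\|_\infty\le m^{-3/2}/2$, then $\mathcal Q\cup(w-\mathcal Q)$ has volume at most $\frac54\operatorname{vol}\mathcal Q$. So $\mathcal Q_1$ meets $w-\mathcal Q_2$, and the block reaches every such $w$ within $2\zeta_0$. By Markov's inequality again, w.h.p. at least half of the blocks have this property.

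Finally, by (1), the scale factors $(N/T_j)\sigma\sqrt{2n}$ lie in $[N^{1/3},N^{1/2}]$, and $\Lambda\le C\ln N$. Since $2m\Lambda N^{-1/3}\le m^{-3/2}/2$ and $2\zeta_0N^{1/2}\le\zeta$, these blocks are absorbers. □

*Proof of Theorem 2.* Part (a) follows from Propositions 5 and 6.

For (b), suppose that $p_i^*=a_1$ throughout $A=A_1$. Then $P^*$ is constant on $A$, and $P^*(A)=\overline P(A)$. Let $Q=\sum_j\lambda_jP_j$ be the mixture that Proposition 5 gives for $P^*$. We derive a contradiction outside events of probability $o(1)$. We assume (1), and use that $N^{O(m)}\sqrt\zeta\to0$.

*The set $A$ has at most $m$ atoms.* The values of $Q$ on $A$ differ by at most $6\zeta/N$. Rescale the numbers $\lambda_j/T_j$ to a probability vector $\mu$. The values $\sum_j\mu_jX_{ji}$, $i\in A$, then differ by at most $12\zeta$.

Move $\mu$ to a point of a fixed $(\zeta/N)$-net of the simplex in the $\ell_1$ norm, which has at most $(CmN/\zeta)^{m-1}$ points. The values now differ by at most $13\zeta$. For fixed $\mu$ they are independent over $i$, and by (L1) they have density at most $\sqrt m/\sigma$. So the probability that this happens for some net point and some $m+1$ atoms is at most
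$$N^{m+1}(CmN/\zeta)^{m-1}(C\sqrt m\,\zeta)^m=N^{O(m)}\zeta=o(1).$$

*The mixture $Q$ is almost a single $P_j$.* Fix an event $S$ with $1\le|S|\le m$ and indices $j\ne j'$, and condition on $a=P_{j'}(S)$. Under (1), the inequality $|P_j(S)-a|\le\sqrt\zeta$ implies
$$\Bigl|\sum_i(1_S(i)-a)X_{ji}\Bigr|\le2N\sqrt\zeta .$$
The coefficient vector has norm at least $1/2$, so by (L1) this has probability at most $CN\sqrt\zeta$. By a union bound, w.h.p. all such differences $|P_j(S)-P_{j'}(S)|$ exceed $\sqrt\zeta$.

Let $P_{j_0}(A)=\overline P(A)$. Since
$$\sum_j\lambda_j\bigl(\overline P(A)-P_j(A)\bigr)=P^*(A)-Q(A)\le3\zeta,$$
we get $1-\lambda_{j_0}\le3\sqrt\zeta$. Hence $\|P^*-P_{j_0}\|_1\le9\sqrt\zeta$, and so $H(P^*)=H(P_{j_0})+o(1)$.

*No single $P_j$ has enough entropy.* By Chebyshev's inequality and $m=o(N)$, w.h.p.
$$H(P_j)=\ln N-\mathbb E[X\ln X]+o(1)\qquad\text{for all } j\le m.$$
The consistent probability $(T_1P_1+T_2P_2)/(T_1+T_2)$ satisfies the same formula, with $X$ replaced by the average of two independent copies. By strict convexity of $x\ln x$, its entropy is larger by a positive constant. This contradicts the optimality of $P^*$. □

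## 6 Conclusions

In the random model studied here, with $m$ proportional to $N$ and away from the threshold, Jaffray's algorithm succeeds essentially only when the answer is the uniform probability. For large $N$ it fails w.h.p. when $\varepsilon N\le m\le0.833N$ and succeeds w.h.p. when $m\ge0.847N$. For $2\le m\le N^{1/12}$ both J and G fail w.h.p. In that range Theorem 2(a) offers a replacement: maximizing entropy over the $m$ mixture weights gives, w.h.p., the maximum entropy up to an error of at most $N\exp(-N^{1/10})$.

Three questions are not settled here. We expect that $\alpha_N$ converges to $\alpha_\star$, but have proved only the bounds of Theorem 1(c). We have not shown that algorithm G fails below the threshold when $m$ is proportional to $N$. Finally, neither theorem covers the range $N^{1/12}<m=o(N)$.
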